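\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\title{Frequency Thresholds for the Saddle Hierarchy\\ in Gaussian Dense Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense associative memory (DAM) can be trained by repeatedly duplicating hidden units and escaping the resulting saddle points. We determine which memories are guaranteed to be learned when no such escape remains. We consider the teacher-student setting with a Gaussian data layer, one class, matched temperatures and unlimited data. Let $\Delta$ be the separation of the teacher memories in units of the noise. Up to factors logarithmic in $\Delta$ and in the two widths, we prove three bounds. The missed memories have total frequency at most $\Delta^{-2}$. Each of them has frequency at most $\Delta^{-3}$. If all frequencies exceed $\Delta^{-4}$ and the mixing weights are trained, the student equals the teacher exactly. A single family of local minima, which survive any number of duplications, shows that all three exponents are optimal. In particular, for $K$ equally weighted Gaussians in any dimension, separation of order $(K\log K)^{1/4}$ ensures that one duplication turns every spurious stationary point of polynomial width into a strict saddle.
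\end{abstract}

\section{Introduction}

Stationary points of a narrow neural network reappear in wider ones, where they are often unstable \cite{fukumizu}. This phenomenon shapes the training of Dense Associative Memory (DAM) \cite{krotov}, whose hidden units specialize through successive bifurcations \cite{boukacem}. Th\'eriault and Tantari \cite{tt} studied a DAM whose marginal distribution is a mixture model. They showed that duplicated units form saddles at low enough temperature, and they used this \emph{saddle hierarchy} to train quickly by splitting steepest descent \cite{splitting}. The algorithm has no move left once every duplication is stable. Whether the memories have been learned by then was left open. The question is delicate when the teacher is as noisy as the student, because even the correct solution is then only marginally stable to splitting.

With a Gaussian data layer, this becomes a question about the likelihood of Gaussian mixtures. With fixed weights, that likelihood has spurious local optima \cite{jin}, whose approximate structure is known under separation \cite{chen}. The closest earlier result is due to Balanov and Bendory \cite{bb}: in one dimension, with trained weights, every spurious stationary point is unstable to splitting. Their proof counts zeros of a function of one variable. In dimension $N$, Zhou et al.\ \cite{zhou} proved that gradient expectation-maximization with $P$ components, started from random data points, finds the teacher when $P$ is large enough and the separation is at least of order $\sqrt{NP}$. For a closely related randomly initialized scheme, separation $N^{1/2-\epsilon}$ can be insufficient \cite{zhang}. Suboptimal attractors also occur for finite data sets \cite{wang}.

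We show that the outcome of splitting is controlled by how often each memory occurs, whatever the dimension. Three different powers of the separation govern the total frequency that can be missed, the frequency of a single missed memory, and exact recovery. For $K$ equally frequent memories and polynomial width, exact recovery holds at separation of order $(K\log K)^{1/4}$. This is the scale of spectral clustering \cite{vw}. Specialized algorithms work at smaller separations \cite{liuli}, but they do not describe the likelihood landscape.

Section \ref{sec:model} defines the model. Section \ref{sec:terminal} describes the points at which the hierarchy ends, and Section \ref{sec:thresholds} states the three thresholds. Section \ref{sec:sharp} shows that their exponents are optimal, and Section \ref{sec:algorithm} applies them to splitting steepest descent. The proofs are in the Appendices.

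\section{Model}\label{sec:model}

\subsection{A DAM with a Gaussian data layer}

We keep the Potts hidden layer of \cite{tt}, use one class and no background state, and replace the spherical data layer by a Gaussian one. Hidden unit $\mu$ has a memory $w^\mu\in\R^N$ and a weight $p_\mu>0$, with $\sum_\mu p_\mu=1$. It generates data with law $\mathcal N(w^\mu,\beta^{-1}I)$. We measure lengths in units of $\beta^{-1/2}$. The network is then described by
\[
G=\sum_{\mu=1}^P p_\mu\delta_{w^\mu},\qquad p_G(x)=\int\varphi(x-w)\,dG(w),
\]
where $\varphi$ is the standard Gaussian density. To describe limits of growing networks, we also allow any probability measure $G$ with a finite second moment, and set $P=\infty$ if its support is infinite.

\subsection{Teacher-student setting}

The teacher $G^*=\sum_{a=1}^K\omega_a\delta_{\xi_a}$ has $K\ge2$ memories $\xi_a$ with \emph{frequencies} $\omega_a>0$, and the same $\beta$ as the student. Its density is $p^*$, and $d\le\min\{N,K-1\}$ is the dimension of the affine hull of its memories. We let $\Delta\ge1$ be any number such that
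\[
|\xi_a-\xi_b|\ge\Delta\qquad\text{for all }a\ne b.
\]
For memories that are orthonormal in the original units, we can take $\Delta^2=2\beta$. The student minimizes the population loss $\cL(G)=-\int p^*\log p_G$.

The following experiment describes how the student routes the data. Draw a memory $A$ with law $\omega$ and a standard Gaussian vector $Z$, and put $X=\xi_A+Z$. Then draw $W$ from the student's posterior $\varphi(X-w)\,dG(w)/p_G(X)$. Thus $W$ is the memory that the student recalls, and
\[
V=W-\xi_A
\]
is its error. We write $\Pb_a$ and $\E_a$ for conditioning on $A=a$.

\section{Theoretical results}

\subsection{Terminal networks}\label{sec:terminal}

The first variation of $\cL$ is $-D$, where
\[
D(w)=\int\varphi(x-w)\frac{p^*(x)}{p_G(x)}\,dx
\]
is Lindsay's gradient function \cite{lindsay}. It is smooth, because Jensen's inequality gives $p^*/p_G\le Ce^{C|x|}$ for some $C$. We call $G$ \emph{terminal} if
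\begin{equation}\label{eq:terminal}
D(w)=1,\qquad\nabla D(w)=0,\qquad\nabla^2D(w)\preceq0\qquad\text{for all }w\in\supp G.
\end{equation}
The first two conditions are stationarity in the weights and in the memories. The third is stability to splitting \cite{rose,splitting}. Indeed, replacing unit $\mu$ by two copies of half its weight at $w^\mu\pm se$ changes the loss by
\[
-\tfrac12p_\mu s^2\,e^T\nabla^2D(w^\mu)e+O(s^4).
\]
A stationary point that is not terminal therefore becomes a strict saddle after one duplication. The terminal networks are the ends of the saddle hierarchy.

Stability alone already has a strong consequence.

\begin{proposition}\label{prop:universal}
For any teacher, separated or not, a finite network with $\nabla^2D\preceq0$ on its support satisfies $\E|V|^2\le8\log P$. If it is terminal, its Wasserstein distance to the teacher satisfies $W_2(G,G^*)^2\le8\log P$.
\end{proposition}

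This bound is an average, so it does not tell us whether a given rare memory has been learned. We now turn to that question.

\subsection{Frequency thresholds}\label{sec:thresholds}

Define
\[
L=\min\{\log P,\,d\},\qquad\ell=L+\log(K\Delta).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Suppose that $\Delta^2\ge C\ell$ and that $G$ is terminal. Call memory $a$ \emph{learned} if $\Pb_a(|V|>C_0\sqrt\ell)\le e^{-\ell}$, and \emph{missed} otherwise.
\begin{enumerate}
\item[(i)] The missed memories have total frequency at most $C\ell/\Delta^2$.
\item[(ii)] Every missed memory has frequency at most $C\ell^{3/2}/\Delta^3$.
\item[(iii)] If $\min_a\omega_a\ge C\ell/\Delta^4$, then $G=G^*$.
\end{enumerate}
Suppose instead that $G$ is finite with frozen weights, so that only the last two conditions of Eq.~\eqref{eq:terminal} hold. Then, with $\ell=\log(K\Delta/\min_\mu p_\mu)$ throughout, (i) and (ii) remain true, and the hypothesis of (iii) implies that no memory is missed.
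\end{theorem}

The frozen case corresponds to the convention of \cite{tt}, where the hidden unit weights are fixed and are halved at each split. For orthonormal memories, the three thresholds are $\beta^{-1}$, $\beta^{-3/2}$ and $\beta^{-2}$, up to powers of $\ell$. Parts (i) and (ii) place no restriction on the frequencies, and allow $K$ and $P$ to be exponentially large in $\Delta^2$.

For equal frequencies, part (iii) says that the teacher is the only terminal network of width $P$ once its separation is at least
\begin{equation}\label{eq:balanced}
C'\min\left\{(K\log(KP))^{1/4},\ \sqrt K\right\},
\end{equation}
for an absolute constant $C'$. To see this, take $\Delta$ equal to the quantity in Eq.~\eqref{eq:balanced}.

The three exponents have a common origin. Data from missed memories are routed to clouds of units that surround the learned ones. These data would destabilize a cloud unless it is wide in their direction. However, the data of the cloud's own memory pull it inward, and only the missed data can hold it open. If the missed memories have total frequency $\varepsilon$, this balance limits the Frobenius norm of a typical cloud's covariance to about $\sqrt\varepsilon$. Hiding $k$ memories of total frequency $f$ requires a norm of about $f\Delta^2/\sqrt k$. Hence $f\Delta^2\lesssim\sqrt{k\varepsilon}$. Proposition \ref{prop:universal} gives $\varepsilon\lesssim\Delta^{-2}$, the choice $k=1$ gives (ii), and the choice $f=\varepsilon$ leads to (iii). Eq.~\eqref{eq:master} is the rigorous form of this inequality.

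\subsection{Dead ends of the hierarchy}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
There are constants $c,C>0$ such that, for arbitrarily large $\Delta$, there are a $\Delta$-separated teacher and a terminal student $G$ with $N,P\le C\Delta^2$ and $K\le C\Delta^2\log\Delta$ that have the following properties.
\begin{enumerate}
\item[(i)] All student memories lie within distance $C$ of one teacher memory. The other $K-1$ memories are missed, and their total frequency is at least $c/\Delta^2$.
\item[(ii)] Some missed memory has frequency at least $c/\Delta^3$.
\item[(iii)] Every memory has frequency at least $c/(\Delta^4\log\Delta)$.
\end{enumerate}
Moreover, $G$ minimizes $\cL$ among all networks, of any width, supported in some neighborhood of $\supp G$.
\end{theorem}

Here $\ell=O(\log\Delta)$, so each part of Theorem \ref{thm:main} is optimal up to logarithmic factors. The last assertion shows that no number of duplications followed by a small perturbation can lower the loss.

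\subsection{Splitting steepest descent}\label{sec:algorithm}

We consider an idealized version of the algorithm, with exact training and no maximum width. A \emph{run} is a sequence of finite stationary networks $G_1,G_2,\dots$ with the following property. Split each unstable unit of $G_t$ along a top eigenvector of $\nabla^2D$, choosing the step sizes in $[0,1]$ to minimize the loss. Then $\cL(G_{t+1})$ is at most the resulting loss.

\begin{theorem}\label{thm:run}
Every run is tight, and all its weak limit points are terminal. Consequently, if $\Delta^2\ge C\ell$ and $\min_a\omega_a\ge C\ell/\Delta^4$ with $\ell=d+\log(K\Delta)$, every run converges weakly to the teacher, whatever its starting point.
\end{theorem}

For equal frequencies, a separation of order $\sqrt K$ is thus enough in any ambient dimension.

\section{Conclusion}

In the Gaussian teacher-student setting, the saddle hierarchy cannot end before all sufficiently frequent memories have been learned. Up to logarithms, a frequency of $\Delta^{-3}$ protects a memory however rare the others are, and a frequency of $\Delta^{-4}$ is enough if all memories have it. The gap between these thresholds is real: many very rare memories can keep the student spread out enough to conceal a more frequent one.

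Several questions remain. Our examples have unequal frequencies, and we do not know whether Eq.~\eqref{eq:balanced} is optimal for equal ones. We do not bound the number of splitting rounds, so the logarithmic training time observed in \cite{tt} remains unexplained. Finally, our proofs do not cover finite data sets, class labels or the spherical data layer.

\appendix

\section{A selection inequality}\label{app:selection}

The law of $W$ is $D\,dG$. Differentiating $D$ gives
\[
\frac{\nabla D(w)}{D(w)}=\E[X-w\mid W=w],\qquad
\frac{\nabla^2D(w)}{D(w)}=\E[(X-w)(X-w)^T\mid W=w]-I.
\]
For a bounded matrix field $J$, put $Q_J=(X-W)^TJ(W)(X-W)-\tr J(W)$. The last two conditions of Eq.~\eqref{eq:terminal} imply, respectively,
\begin{equation}\label{eq:tests}
\E[u(W)\cdot(X-W)]=0,\qquad \E Q_J\le0\quad\text{if }J\succeq0,
\end{equation}
where $u$ is any vector field of at most linear growth.

We first reduce the dimension, as in \cite{chen}. Place the origin at $\xi_1$, and let $\perp$ denote the component orthogonal to the span of the teacher memories. The Jacobian of $m(x)=\E[W\mid X=x]$ is $\Cov(W\mid X=x)$. Gaussian integration by parts therefore gives
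\[
0=\E[W_\perp\cdot(Z_\perp-W_\perp)]=\E\tr\Cov(W_\perp\mid X)-\E|W_\perp|^2=-\E|m_\perp(X)|^2.
\]
So $m_\perp$ and its Jacobian vanish, and $W_\perp=0$. The orthogonal coordinates cancel in $p^*/p_G$. Whenever $\nabla D=0$ on $\supp G$, we may thus assume $N=d$.

Let $\bar z=\E[Z\mid A,W]$. The first bound below is a standard estimate of selection bias; see \cite{russo}.

\begin{lemma}\label{lem:selection}
Let $L=\min\{\log P,N\}$. For every $a$, we have $\E_ae^{|\bar z|^2/4}\le e^{L/2}$. If $0\preceq J\preceq I$, then
\begin{equation}\label{eq:selection}
\E_aQ_J\ge\tfrac12\E_a[V^TJ(W)V]-4L.
\end{equation}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E_ae^{|\bar z|^2/4}\le\E e^{|Z|^2/4}=2^{N/2}$. If $P<\infty$, let $r_w=\Pb_a(W=w)$. On this event, for every $v$,
\[
e^{v\cdot\bar z}\le\E_a[e^{v\cdot Z}\mid W=w]\le e^{|v|^2/2}/r_w.
\]
Taking $v=\bar z$ gives $\E_ae^{|\bar z|^2/4}\le\sum_w\sqrt{r_w}\le\sqrt P$. This proves the first claim, which implies $\E_a|\bar z|^2\le2L$.

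Given $A=a$ and $W=w$, the density of $Z$ is proportional to $\varphi(z)\varphi(\xi_a+z-w)/p_G(\xi_a+z)$. Since $p_G/\varphi$ is log-convex, this is $\varphi(z)$ times a log-concave function. By the Brascamp--Lieb inequality \cite{bl}, any such density has covariance at most $I$. Hence $\Gamma=I-\Cov(Z\mid A,W)\succeq0$, and the law of total variance gives $\E_a\tr\Gamma=\E_a|\bar z|^2$. As $X-W=Z-V$,
\[
\E_aQ_J=\E_a[(V-\bar z)^TJ(V-\bar z)-\tr(J\Gamma)]\ge\tfrac12\E_a[V^TJV]-2\E_a|\bar z|^2.\qedhere
\]
\end{proof}

Taking $J=I$ in Eqs.~\eqref{eq:tests} and \eqref{eq:selection} gives
\begin{equation}\label{eq:W2}
\E|V|^2\le8L.
\end{equation}
If $G$ is terminal, $(W,\xi_A)$ is a coupling of $G$ and $G^*$. This proves Proposition \ref{prop:universal}.

\section{A cloud around one memory}

Let $\nu$ be a probability measure on the ball $|u|\le r$ in $\R^d$. Given a standard Gaussian $Z$, draw $U$ with law proportional to $e^{u\cdot Z-|u|^2/2}d\nu(u)$. Put
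\[
m=\E[U\mid Z],\qquad\Sigma=\Cov(U\mid Z)=\nabla m,\qquad\lambda=\E|m|^2.
\]
The first identity below is known from the analysis of a single Gaussian teacher \cite{chen,xu}.

\begin{lemma}\label{lem:cloud}
For every orthogonal projection $\Pi$ of rank $k$,
\begin{align}
\E[U\cdot(Z-U)]&=-\lambda,\label{eq:c1}\\
\E[(U\cdot(Z-U))^2-|U|^2]&\ge-(1+4r^2)\lambda,\label{eq:c2}\\
\E|\Pi(Z-U)|^2-k&\ge-\sqrt{k\lambda},\label{eq:c3}\\
\E|U|^2&\le\lambda+\sqrt{d\lambda}.\label{eq:c4}
\end{align}
\end{lemma}

\begin{proof}
Let $F(z)=\int e^{u\cdot z-|u|^2/2}d\nu(u)$. The joint law of $(Z,U)$ is $\varphi(z-u)F(z)^{-1}dz\,d\nu(u)$. We have $\nabla(1/F)=-m/F$ and $\nabla^2(1/F)=(mm^T-\Sigma)/F$. Integration by parts gives
\[
\E[Z-U\mid U]=-\E[m\mid U],\qquad \E[(Z-U)(Z-U)^T-I\mid U]=\E[mm^T-\Sigma\mid U].
\]
The first identity proves Eq.~\eqref{eq:c1}. Since $\E\Sigma=\E[mZ^T]$, Bessel's inequality gives $\|\E\Sigma\|_F^2\le\lambda$. The left side of Eq.~\eqref{eq:c3} is at least $-\tr(\Pi\,\E\Sigma)$, and $\E|U|^2=\lambda+\tr\E\Sigma$. This proves Eqs.~\eqref{eq:c3} and \eqref{eq:c4}.

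The left side of Eq.~\eqref{eq:c2} equals
\[
\E\tr[(\Sigma+mm^T)(mm^T-\Sigma)]=\E|m|^4-\E\|\Sigma\|_F^2.
\]
The tensor $\nabla^2m$ is the third central moment of $U$ given $Z$. If $\tilde U,\tilde U'$ are conditionally independent copies of $U-m$, then
\[
\|\nabla^2m\|_F^2=\E[(\tilde U\cdot\tilde U')^3\mid Z]\le4r^2\,\E[(\tilde U\cdot\tilde U')^2\mid Z]=4r^2\|\Sigma\|_F^2.
\]
Let $b_j$ be the squared norm of the degree $j$ Hermite component of $m$. Then $\sum b_j=\lambda$, $\sum jb_j=\E\|\Sigma\|_F^2$ and $\sum j(j-1)b_j=\E\|\nabla^2m\|_F^2$. By Cauchy--Schwarz,
\[
\Big(\sum jb_j\Big)^2\le\lambda\sum j^2b_j\le(1+4r^2)\lambda\sum jb_j.
\]
Thus $\E\|\Sigma\|_F^2\le(1+4r^2)\lambda$, which proves Eq.~\eqref{eq:c2}.
\end{proof}

\section{Frequencies of the missed memories}\label{app:main}

We assume $N=d$. Let $\rho^2=C_1\ell$, where $C_1$ is a large absolute constant. We set $C_0=4\sqrt{C_1}$ and choose $C$ last, so that in particular $\Delta\ge100\rho$.

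We call a quantity \emph{negligible}, and denote it by $\delta$, if it is at most $e^{-c\rho^2}$ for all large $C_1$, with an absolute $c>0$. The value of $\delta$ may change between occurrences. Since $K,d,\Delta\le e^{\rho^2/C_1}$, a negligible quantity remains so after taking a square root or multiplying by fixed powers of $K,d,\Delta,\rho$.

Call memory $c$ \emph{covered} if $G\{w:|w-\xi_c|\le\rho\}\ge e^{-\rho^2}$. Its \emph{cloud} is the ball $S_c=\{w:|w-\xi_c|\le4\rho\}$. Let $S$ be the union of these disjoint balls. Let $\cM$ be the set of memories that are not covered, and put $\varepsilon=\Pb(A\in\cM)$. We have
\begin{equation}\label{eq:near}
\Pb(A\in\cM,\ |V|\le\rho)\le Ke^{-\rho^2}.
\end{equation}
With trained weights, this holds because $W$ has law $G$. With frozen weights the probability is zero, because every unit has weight at least $e^{-\rho^2}$. The rest of this Appendix applies to both cases.

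\paragraph{Covered memories are learned.}
Fix a covered $c$. Let $M$ be the supremum of $|Z\cdot v|/|v|$ over nonzero $v\in\supp G-\xi_c$, or zero if there is no such $v$. Then $\E e^{M^2/4}\le\min\{\sqrt2P,2^{d/2}\}\le e^\ell$. Put $R=\max\{M,\rho\}$.

Given $Z$, the law of $V$ is the translate of $G$ reweighted by $e^{v\cdot Z-|v|^2/2}$. The normalizing constant is at least $e^{-\rho^2-\rho M-\rho^2/2}\ge e^{-5R^2/2}$. For $|v|>4R$, the reweighting factor is at most $e^{-|v|^2/4}$. Hence
\[
\E_c[|V|^4;\,|V|>4R\mid Z]\le(4R)^4e^{-3R^2/2},
\]
and so
\begin{equation}\label{eq:leak}
\E_c[|V|^4;\,|V|>4\rho]\le(4\rho)^4e^{-3\rho^2/2}+256\,\E[M^4;\,M>\rho]\le\delta.
\end{equation}
Every missed memory therefore belongs to $\cM$.

Apply Lemma \ref{lem:cloud} with $r=4\rho$ to $G$ conditioned on $S_c$ and centered at $\xi_c$. Denote the resulting $\lambda$ by $\lambda_c$, and put $\bar\lambda=\sum_{c\notin\cM}\omega_c\lambda_c$. Under $\Pb_c$, we can couple $U$ and $V$ so that they agree whenever $|V|\le4\rho$. Every integrand below is bounded by a polynomial in $\rho$ and $d$ times $1+|Z|^2+|V|^2$. By Eq.~\eqref{eq:leak} and Cauchy--Schwarz, replacing $V$ by $U$ changes its expectation negligibly.

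\paragraph{The clouds are narrow.}
Let $u(w)=w-\xi_c$ on $S_c$ and $u=0$ outside $S$. Put $Y=u(W)\cdot(X-W)$. Use Eq.~\eqref{eq:tests} with this $u$ and with $J=uu^T$. Eqs.~\eqref{eq:c1} and \eqref{eq:c2} give
\[
\bar\lambda\le\E[Y;\,A\in\cM]+\delta,\qquad
\E[Y^2;\,A\in\cM]\le16\rho^2\varepsilon+65\rho^2\bar\lambda+\delta.
\]
Since $Y\le Y^2/(130\rho^2)+65\rho^2/2$, we obtain
\begin{equation}\label{eq:narrow}
\bar\lambda\le66\rho^2\varepsilon+\delta.
\end{equation}

\paragraph{Few data are routed outside the clouds.}
Take $J=I$ outside $S$ and $J=0$ on $S$. Covered memories contribute negligibly to $\E Q_J$ and to $\E[|V|^2;W\notin S]$. Applying Eq.~\eqref{eq:selection} to the others gives $\E[|V|^2;W\notin S]\le8L\varepsilon+\delta$. Thus
\[
\Pb(W\notin S,\ |V|\ge\Delta/2)\le32L\varepsilon/\Delta^2+\delta.
\]
The event $\{W\notin S,\ |V|\le\rho\}$ has negligible probability by Eq.~\eqref{eq:near}. So does $\{|\bar z|>\rho/2\}$, by Lemma \ref{lem:selection}. It remains to consider
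\[
E=\{W\notin S,\ \rho<|V|<\Delta/2,\ |\bar z|\le\rho/2\}.
\]
Given $W=w$, at most one value $a$ of $A$ is compatible with $E$. For that value, $y=\E[X-w\mid A=a,W=w]$ has norm at least $\rho/2\ge2$. Stability in the direction of $y$ gives $\Pb(A=a\mid W=w)|y|^2\le1$. Hence $\Pb(E)\le\frac14\Pb(W\notin S)$, and
\begin{equation}\label{eq:free}
\Pb(W\notin S)\le43L\varepsilon/\Delta^2+\delta.
\end{equation}

\paragraph{Hiding memories requires wide clouds.}
Let $T\subseteq\cM$ have total frequency $\omega(T)$. On $S_c$, let $J$ be the orthogonal projection onto the span of $\{\xi_a-\xi_c:a\in T\}$. Set $J=0$ outside $S$. If $A\in T$ and $W\in S$, then $|J(W)V|\ge\Delta-4\rho\ge\Delta/2$. Apply Eq.~\eqref{eq:selection} to the memories in $\cM$ and Eq.~\eqref{eq:c3} to the covered ones. This gives
\[
0\ge\E Q_J\ge\frac{\Delta^2}8\big(\omega(T)-\Pb(W\notin S)\big)-4L\varepsilon-\sqrt{|T|\bar\lambda}-\delta.
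\]
With Eqs.~\eqref{eq:narrow} and \eqref{eq:free}, we conclude that
\begin{equation}\label{eq:master}
\Delta^2\omega(T)\le75L\varepsilon+66\rho\sqrt{|T|\varepsilon}+\delta.
\end{equation}

\paragraph{The three thresholds.}
If $A\in\cM$, then either $W\notin S$ or $|V|\ge\Delta/2$. Eqs.~\eqref{eq:W2} and \eqref{eq:free} give $\varepsilon\le76\ell/\Delta^2$, which proves (i).

Taking $T=\{a\}$ in Eq.~\eqref{eq:master} now gives $\omega_a=O(\ell^2/\Delta^4+\ell/\Delta^3)$. Since $\log2\le\ell\le\Delta^2$, this proves (ii).

Assume the hypothesis of (iii), and write $\omega_{\min}=\min_a\omega_a$. If $\cM$ is not empty, then $|\cM|\le\varepsilon/\omega_{\min}$ and $\delta\le\Delta^{-4}\le\varepsilon$. Taking $T=\cM$ and dividing by $\varepsilon$ gives
\[
\Delta^2\le75L+66\rho/\sqrt{\omega_{\min}}+1.
\]
This is impossible when $C$ is large, so $\cM$ is empty. The frozen case is now proved.

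\section{Exact recovery}

We finish the proof of Theorem \ref{thm:main}(iii). All memories are covered, and $1/\omega_{\min}\le\Delta^4$. By Eqs.~\eqref{eq:narrow} and \eqref{eq:c4}, $\E_c|V|^2$ is negligible for every $c$. In particular, $G\{|w-\xi_c|\le1\}\ge\omega_c/2$.

Let $s_c$ be the distance from $\xi_c$ to $\supp G$, and put $s=\max_cs_c$. Then $s$ is negligible. We bound
\[
\chi^2=\int\frac{(p^*-p_G)^2}{p_G}=\sum_c\omega_c\big(D(\xi_c)-1\big)
\]
from both sides in terms of $s$. All implicit constants are absolute.

\paragraph{Upper bound.}
Let $|\theta-\xi_c|\le1$. Jensen's inequality on the unit ball around $\xi_c$ gives $p_G(\theta+z)\ge\frac12\omega_c\varphi(z)e^{v\cdot z-2}$ for some $|v|\le2$. For a unit vector $e$ and $H_3(t)=t^3-3t$, Cauchy--Schwarz then gives
\[
|\partial_e^3D(\theta)|=\left|\int H_3(e\cdot(x-\theta))\varphi(x-\theta)\Big(\frac{p^*}{p_G}-1\Big)dx\right|=O(\chi/\sqrt{\omega_c}).
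\]
Expand $D$ around a point of $\supp G$ nearest to $\xi_c$. By Eq.~\eqref{eq:terminal}, $D(\xi_c)-1\le O(s^3\chi/\sqrt{\omega_c})$. Summing over $c$ yields
\begin{equation}\label{eq:upper}
\chi=O(\sqrt K s^3).
\end{equation}

\paragraph{Lower bound.}
We use a test function, as is done for identifiability in \cite{zhou}. Put
\[
\mathcal D_c=|G(S_c)-\omega_c|+\Big|\int_{S_c}(w-\xi_c)\,dG\Big|+\int_{S_c}|w-\xi_c|^2dG\ \ge\ \tfrac12\omega_cs_c^2.
\]
Choose a sign $\alpha_c$ and a unit vector $e_c$ so that
\[
f_c(x)=|x-\xi_c|^2+e_c\cdot(x-\xi_c)+\alpha_c
\]
satisfies $\int_{S_c}f_c\,d(G-G^*)=\mathcal D_c$. Let $f=\min_cf_c$ and $\Phi(w)=\E f(w+Z)-d$. With $v_c=w-\xi_c+e_c/2$, we have $f_c(w+Z)=|v_c+Z|^2+\alpha_c-\frac14$.

If $w\notin S$, then $|v_c|\ge3\rho$ for all $c$. Therefore
\[
\Phi(w)\ge\tfrac92\rho^2-2\,\E\max_c\frac{(Z\cdot v_c)^2}{|v_c|^2}-\tfrac54\ge\tfrac92\rho^2-8\ell-\tfrac54>0.
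\]

If $w\in S_c$ and $b\ne c$, put $t=|v_c-v_b|\ge99\rho$. Since $|v_c|\le5\rho$,
\[
(f_c-f_b)(w+Z)\le-t^2+10t\rho+2+2tg\le2t(g-t/4),
\]
where $g$ is a standard normal variable. The positive part has $L^2$ norm at most $2te^{-t^2/64}$. So $(f_c-f)(w+Z)$ is negligible in $L^2$, uniformly on $S_c$. Its expectation is $f_c(w)-\Phi(w)$. Differentiating the Gaussian density shows that the first two derivatives of this expectation are also negligible. A Taylor expansion at $\xi_c$ now gives $\int_{S_c}\Phi\,d(G-G^*)\ge\mathcal D_c/2$.

Finally, $|f(x)|\le2\min_c|x-\xi_c|^2+2$. Since $W$ has law $G$, Eq.~\eqref{eq:leak} gives $\int f^2p_G=O(\rho^4+d^2)$. Combining these estimates,
\[
\tfrac14\omega_{\min}s^2\le\int\Phi\,d(G-G^*)=\int f\,(p_G-p^*)\le O\big((\rho^2+d)\chi\big).
\]
Together with Eq.~\eqref{eq:upper}, this gives $s^2\le O(\Delta^4\sqrt K(\rho^2+d))\,s^3$. As $s$ is negligible, $s=0$. Then $\chi=0$ by Eq.~\eqref{eq:upper}. Gaussian convolution is injective, so $G=G^*$. \qed

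\section{A three-dimensional building block}

Let $\mathcal H$ be the group of signed permutations of $\R^3$. For $k=1,2,3$, let $O_k$ be the orbit of vectors with $k$ entries equal to $\pm1$ and the rest zero. A \emph{three-orbit measure} has the form $\sum_k\mu_k\,\mathrm{Unif}(\sqrt{t_k}\,O_k)$ with $\mu_k,t_k>0$. It has $26$ atoms. We write $M_\nu(\theta)=\int e^{\theta\cdot u}d\nu(u)$.

\begin{lemma}\label{lem:block}
There are three-orbit measures $\nu$ and $\eta$, with $\nu$ of mass one, such that $h=M_\eta-M_\nu$ takes the same value and has zero gradient at all atoms of $\nu$, and $\nabla^2h\prec0$ on $\supp\nu\cup\{0\}$.
\end{lemma}

\begin{proof}
We perturb a sum of squares that vanishes on a grid, an idea that goes back to Hilbert \cite{hilbert}. Let $\mathcal V$ be the space of $\mathcal H$-invariant polynomials of degree at most six that vanish at zero. With $e_j=\sum_ix_i^{2j}$, a basis is $e_1,e_2,e_1^2,e_3,e_1e_2,e_1^3$. For an invariant function $Q$, let $Q_k(t)$ be its value on $\sqrt t\,O_k$. This identifies $\mathcal V$ with the triples
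\[
Q_k(t)=k(\alpha t+\beta_kt^2+\gamma_kt^3),\qquad\beta_1-2\beta_2+\beta_3=0.
\]
Fix $t_1=t_3=1$ and $t_2=1/(1+\epsilon)$, with $\epsilon>0$ small. Let $\nu_0$ have these parameters and masses $1/3$. Define $\mathcal EQ=(Q_k(t_k),Q_k'(t_k))_{k\le3}$.

If $Q\in\mathcal V$ and $\mathcal EQ=0$, then $Q_k=k\alpha t(1-t/t_k)^2$. The constraint on the $\beta_k$ becomes $4\alpha\epsilon=0$, so $Q=0$. Hence $\mathcal E:\mathcal V\to\R^6$ is bijective.

Put $v=4\epsilon/(4-3(1+\epsilon)^2)$ and
\[
Q^0_k(t)=v-(1-t/t_k)^2\big((k+2v/t_k)t+v\big).
\]
Here $\alpha=-1$ and $\beta_k=2/t_k+3v/(kt_k^2)$, and the choice of $v$ gives $Q^0\in\mathcal V$. Clearly $Q^0_k(t_k)=v$ and $(Q^0_k)'(t_k)=0$. As $\epsilon\to0$, $Q^0$ tends to $-\sum_ix_i^2(1-x_i^2)^2$, whose Hessian is negative definite on $\{0,\pm1\}^3$. Fix $\epsilon$ so that $\nabla^2Q^0\prec0$ on $\supp\nu_0\cup\{0\}$.

For a three-orbit measure $\eta$, define
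\[
\mathcal T(\eta)(x)=\sum_{j=1}^3\frac1{(2j)!}\int(x\cdot u)^{2j}\,d(\eta-\nu_0)(u)\in\mathcal V.
\]
Up to a linear isomorphism, $\mathcal T(\eta)$ is the functional $Q\mapsto\int Q\,d(\eta-\nu_0)$ on $\mathcal V$. The differential of this functional at $\nu_0$ is $\sum_k[Q_k(t_k)\,d\mu_k+\frac13Q_k'(t_k)\,dt_k]$. Since $\mathcal E$ is bijective, $\mathcal T$ is a local diffeomorphism.

Let $Q\in\mathcal V$ lie in the closed unit ball around $Q^0$, with homogeneous parts $Q^{(2)},Q^{(4)},Q^{(6)}$. For small $r>0$, put $\eta_Q=\mathcal T^{-1}(r^5Q^{(2)}+r^3Q^{(4)}+rQ^{(6)})$. Then
\[
r^{-7}\int(e^{r\,x\cdot u}-1)\,d(\eta_Q-\nu_0)(u)=Q(x)+R_Q(x).
\]
The remainder is invariant, continuous in $Q$, and uniformly $O(r)$ in $C^2$ on bounded sets. By Brouwer's theorem, $Q\mapsto Q^0-\mathcal E^{-1}(\mathcal ER_Q)$ has a fixed point. At this point $\mathcal E(Q+R_Q)=\mathcal EQ^0$ and $Q+R_Q=Q^0+O(r)$ in $C^2$.

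The gradient of an invariant function on $\sqrt t\,O_k$ is radial, so $\nabla(Q+R_Q)=0$ on $\supp\nu_0$. For small $r$, the dilations of $\nu_0$ and $\eta_Q$ by $\sqrt r$ are the required measures.
\end{proof}

\section{Construction of the dead ends}

We prove Theorem \ref{thm:sharp}. Take $\nu$ and $\eta$ from Lemma \ref{lem:block}. Let $\nu^*=(1-\vartheta\eta(\R^3))\delta_0+\vartheta\eta$ and $M_*=M_{\nu^*}$. Fix $\vartheta>0$ so small that $\nu^*\{0\}>0$ and
\begin{equation}\label{eq:offblock}
M_*(u)\nabla^2M_\eta(0)-\nabla^2M_\nu(0)\prec0\qquad\text{for all }u\in\supp\nu.
\end{equation}
This is possible because the left side tends to $\nabla^2h(0)$ as $\vartheta\to0$. Put $\gamma=\vartheta^{-1}\int(M_*+1)\,d\nu$.

We will choose a small $y>0$, then a large power of two $q$, and then let $n\to\infty$ through powers of two. The space $\R^{1+3n}$ has a coordinate $x_0$ and $n$ blocks $x_b\in\R^3$. The blocks form two halves, labeled $+$ and $-$. Each half is indexed by a vector space over $\mathbb F_2$.

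\paragraph{The teacher.}
Choose a list $\zeta_0,\dots,\zeta_{q-1}$ in $\supp\nu^*$, with the nonzero entries first, whose empirical measure $\nu_q^*$ is $\mathcal H$-invariant and tends to $\nu^*$ as $q\to\infty$. For a large constant $C_q$, draw $\lceil C_q\log n\rceil$ independent maps $g_i$ from the blocks of one half to $\mathbb Z_q$, uniformly among those taking all values equally often. For each $i$, each $j\in\mathbb Z_q$ and each affine $\mathbb F_2$-valued function $\sigma$, form the \emph{row} with entries
\[
(-1)^{\sigma(b)}\zeta_{g_i(b)+j}.
\]
All rows contain each $\mathcal H$-orbit equally often. In a uniformly chosen row, each entry has law $\nu^*_q$, and the signs at any three blocks are independent given $(i,j)$.

With positive probability for large $n$, the following two properties also hold.
\begin{enumerate}
\item[(a)] For all $b\ne b'$, the law of $(g_i(b)+j,\,g_i(b')+j)$ is within $1/q$ of uniform in total variation.
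\item[(b)] The rows are at distance at least $c_q\sqrt n$ from each other and from zero.
\end{enumerate}
Property (a) follows from Hoeffding's inequality \cite{hoeffding} for the differences $g_i(b)-g_i(b')$ and a union bound. For (b), each row has at least $n/(2q)$ nonzero entries. Rows with the same $i$ and different $j$ have supports that differ in at least $n/(2q)$ blocks. Rows with different $i$ have independent supports. Rows that differ only in $\sigma$ have opposite signs on at least half of the blocks. In the last two cases, Hoeffding's inequality for sampling without replacement gives the claim, with failure probability exponentially small in $n$. Fix maps satisfying (a) and (b).

The teacher has three kinds of memories:
\begin{itemize}
\item the \emph{dense} memories $(yn^{1/4};\,\text{row};\,0)$ and $(-yn^{1/4};\,0;\,\text{row})$, which share the frequency $\gamma/n$ equally;
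\item two \emph{axial} memories $(\pm\sqrt n;\,0;\,0)$, each of frequency $y^2n^{-3/2}$;
\item the origin, which has the remaining frequency.
\end{itemize}
There are $O(n\log n)$ memories, and we can take $\Delta$ proportional to $\sqrt n$. The frequencies are as stated in Theorem \ref{thm:sharp}.

\paragraph{The student.}
Let $\pi$ consist of a three-orbit probability measure $\nu_\pi$ and a height $\alpha(u)\in[-1,1]$ for each orbit. This makes eight parameters. To sample from $G_\pi$, draw a uniform block $b$ and $u\sim\nu_\pi$. Put $u$ in block $b$, put $\pm\alpha(u)n^{-1/4}$ in coordinate zero according to the half containing $b$, and set all other coordinates to zero. This network has $26n$ units of bounded norm. Define
\begin{gather*}
m_2=\int\alpha^2d\nu_\pi,\qquad F_y=\frac12\int(M_*e^{\alpha y}+e^{-\alpha y})\,d\nu_\pi,\\
\Lambda_y(\pi)=\frac12\iint(e^{u\cdot u'}-1)\,d\nu_\pi d\nu_\pi+\frac{m_2^2}4-\gamma\log F_y.
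\end{gather*}

Let $\pi_0=(\nu,\alpha=0)$. The function $\Lambda_0-m_2^2/4$ is strictly convex in $\nu_\pi$, and its first variation at $\nu$ is $-h$ plus a constant. Lemma \ref{lem:block} shows that $\pi_0$ is the unique minimizer of $\Lambda_0$ on a compact neighborhood $\mathcal K$. As $y\to0$, all minimizers of $\Lambda_y$ on $\mathcal K$ therefore tend to $\pi_0$. They satisfy
\[
m_2\,\alpha(u)=\frac{\gamma y}{2F_y}\big(M_*(u)e^{\alpha(u)y}-e^{-\alpha(u)y}\big).
\]
Since $M_*>1$ on $\supp\nu$ and $|\alpha|\le1$, for small $y$ they obey
\begin{equation}\label{eq:height}
m_2\ge c_0y,
\end{equation}
with $c_0>0$ independent of $y$.

Write $F=p_{G_\pi}/\varphi$. Each orbit is symmetric and $\cosh\ge1$. So there is $c>0$ such that $F\ge c$, and $F(x)\ge ce^{w_0x_0}$ for every atom $w$. Up to a constant, the loss is $-\sum_a\omega_a\E\log F(\xi_a+Z)$. We estimate its terms uniformly on $\mathcal K$.

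For the origin, $F(Z)-1=O(n^{-1/2})$ in every $L^p$. Indeed, the blocks are independent given $Z_0$, and $\E[F\mid Z_0]=\int e^{-\alpha^2/(2\sqrt n)}\cosh(\alpha n^{-1/4}Z_0)\,d\nu_\pi$. Hence
\[
-n\,\E\log F(Z)=\frac n2\iint(e^{w\cdot w'}-1)\,dG_\pi dG_\pi+o(1),
\]
which tends to the first two terms of $\Lambda_y$. For a dense memory, the law of large numbers gives $F(\xi+Z)\to F_y$ in $L^2$, with $\nu_q^*$ in place of $\nu^*$. The axial memories contribute $O(n^{-5/4})$ to the loss.

Thus $n\cL(G_\pi)$, up to a constant, converges uniformly to $\Lambda_y$ as $n\to\infty$ and then $q\to\infty$. Let $G=G_\pi$ minimize the loss on $\mathcal K$. For small $y$ and then large $q$ and $n$, the minimizer is interior, is as close to $\pi_0$ as we wish, and has $m_2\ge c_0y/2$ by Eq.~\eqref{eq:height}.

\paragraph{Stationarity.}
A Gaussian change of variables gives
\begin{equation}\label{eq:D}
D(\theta)=\sum_a\omega_ae^{\theta\cdot\xi_a}\Psi(\xi_a+\theta),\qquad\Psi(x)=\E\frac1{F(x+Z)}.
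\end{equation}
The function $\Psi$ is invariant under $\mathcal H$ in each block, and under permutations within each half. Let $w$ be an atom with entry $u$ in block $b$, and let $b'\ne b$.

At $\theta=w$, the derivative of a term of Eq.~\eqref{eq:D} in block $b'$ is odd in the sign of $(\xi_a)_{b'}$. So is its mixed derivative with $\theta_0$ or with any block $b''\ne b'$. These derivatives depend on no signs other than those at $b,b',b''$. By three-wise independence, they sum to zero.

Restrict $D$ to coordinate zero and block $b$. All rows have the same orbit counts, and each entry has law $\nu_q^*$. So this restriction is $\mathcal H$-invariant and is the same for all $b$, up to the reflection $\theta_0\mapsto-\theta_0$ between the halves. The vanishing of the eight derivatives of $\cL(G_\pi)$ then says that $D$ has the same value and zero gradient at all atoms. That value is one, because $\int D\,dG=1$.

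\paragraph{Stability.}
The only off-diagonal block of $\nabla^2D(w)$ that remains couples coordinate zero to block $b$. In the estimates below, the constants in $O(y)$ and $O(y^2)$ do not depend on $y$, $q$ or $n$.

Let $\xi$ be the origin or a dense memory. At $\xi+w+Z$, each derivative of $F$ in $x_0$ contributes a factor $O(n^{-1/4})$, and derivatives in a given block are $O(1/n)$, in every $L^p$. Since $F\ge c$, the derivatives of $\Psi$ at $\xi+w$ obey the same bounds. For dense $\xi$, $\Psi(\xi+w)\to1/F_y$. For the origin, $F\to1$, $n^{1/4}\partial_0F\to0$ and $\sqrt n\,\partial_0^2F\to m_2$, so
\[
\sqrt n\,\partial_0^2\Psi(w)=-m_2+o(1),\qquad n\nabla^2_{b'}\Psi(w)=-\nabla^2M_{\nu_\pi}(w_{b'})+o(1).
\]
An axial memory contributes its frequency times
\[
\E_a\big[e^{w\cdot X-|w|^2/2}F(X)^{-1}((X-w)(X-w)^T-I)\big].
\]
Since $e^{w\cdot x}/F(x)\le c^{-1}e^{u\cdot x_b}$, this contribution is $O(y^2n^{-1/2})$ in coordinate zero, $O(1/n)$ in the mixed entries and $O(n^{-3/2})$ in each block. Altogether,
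\begin{align*}
\sqrt n\,\partial_0^2D(w)&=-m_2+O(y^2)+o(1),\\
n^{3/4}\partial_0\nabla_bD(w)&=O(y)+o(1),\\
n\nabla_{b'}^2D(w)&=-\nabla^2M_{\nu_\pi}(w_{b'})+\frac\gamma{F_y}\big\langle e^{w\cdot\xi}\xi_{b'}\xi_{b'}^T\big\rangle+o(1),
\end{align*}
uniformly in the block $b'$, where the brackets average over dense memories.

For small $y$ and large $q$ and $n$, the last expression is arbitrarily close to one of three matrices. If $b'=b$, it is close to $\nabla^2h$ at an atom of $\nu$. If $b'\ne b$ lies in the same half, property (a) makes it close to the matrix in Eq.~\eqref{eq:offblock}. If $b'$ lies in the other half, it is close to $\nabla^2h(0)$. All three are negative definite. The Schur complement in coordinate zero is at most $-c_0y/2+O(y^2)+o(1)<0$. Hence $\nabla^2D(w)\prec0$, and $G$ is terminal.

It follows that $D\le1$ on a neighborhood of $\supp G$. If $G'$ is supported there, Jensen's inequality gives
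\[
\cL(G')-\cL(G)\ge-\log\int\frac{p^*p_{G'}}{p_G}=-\log\int D\,dG'\ge0.
\]
This proves Theorem \ref{thm:sharp}. \qed

\section{Limit points of splitting steepest descent}

Stationarity means that $G_t$ is the law of $\E[X\mid W]$. Thus $\int|w|^4dG_t\le\E|X|^4$, and the run is tight. Jensen's inequality also gives $p^*/p_{G_t}\le Ce^{C|x|}$, with $C$ independent of $t$.

Suppose that $G_t\to G$ along a subsequence. By dominated convergence, the corresponding functions $D_t$ converge to $D$ locally uniformly, together with their derivatives. Every point of $\supp G$ is a limit of atoms of $G_t$. Hence $D=1$ and $\nabla D=0$ on $\supp G$.

Assume that $\nabla^2D$ has a positive eigenvalue somewhere on $\supp G$. Then there are a ball $B$ and $\kappa>0$ such that, far along the subsequence, $G_t(B)\ge\kappa$ and the top eigenvalue of $\nabla^2D_t$ is at least $\kappa$ on $B$. Split the units in $B$ along their top eigenvectors $e_w$, with a common step $s\le1$. This multiplies the density by $1+Y$, where
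\[
Y=\E\big[\mathbf 1_B(W)\big(e^{-s^2/2}\cosh(s\,e_W\cdot(X-W))-1\big)\,\big|\,X\big].
\]
We have $Y\ge-1/2$ and $\E Y^2=O(s^4)$, uniformly in $t$. Since $\cosh x\ge1+x^2/2$, we also have $\E Y\ge\kappa^2s^2/2-O(s^4)$. The loss therefore decreases by
\[
\E\log(1+Y)\ge\E Y-\E Y^2\ge\kappa^2s^2/2-O(s^4).
\]
For a fixed small $s$, this is a fixed positive decrease at infinitely many steps. That is impossible, because $\cL(G_t)$ is nonincreasing and bounded below. So $G$ is terminal. Theorem \ref{thm:main}(iii), with $L\le d$, gives the last assertion of Theorem \ref{thm:run}. \qed

\end{document}
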